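# The Cost of Temporal Strategyproofness in Multiple-Choice Secretary Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online auction of $k$ identical items, bidders may lie about their arrival and departure times as well as their values. We ask how much welfare is lost in preventing the lies about time. In the worst case, measured against the best comparison-based secretary algorithm, nothing is lost. For every $k$, a temporally strategyproof mechanism attains that algorithm's competitive ratio when the time windows are i.i.d., independent of the values, with uniform arrival times. For arbitrary windows matched to the values at random, the same ratio is attained in the limit of many bidders.

The answer changes when each bidder must be answered on arrival with probability $\varepsilon$ and otherwise stays to the end. Truthfulness in values then costs at most a fraction $3\varepsilon/\sqrt k$ of the welfare. We determine the optimal loss of individually rational, temporally strategyproof mechanisms without subsidies, to within a factor $1+o(1)$ as $k\to\infty$ and $\varepsilon\to0$. When $\ln(1/\varepsilon)=o(k)$ it is $(1+o(1))\,\pi\varepsilon\sqrt{\ln(1/\varepsilon)/(2k)}$.

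## 1 Introduction

Suppose a seller has $k$ identical items and faces $n\ge k$ bidders, named $1,\dots,n$. Each bidder has a value $v\ge0$ for receiving one item during her window $[a,d]$. An adversary chooses the values, and the windows are assigned in one of two ways.

- *Matched windows.* The adversary lists $n$ windows with distinct arrival times, and they are matched to the bidders uniformly at random. The seller knows $n$. This is the model of [11, 13].
- *Independent windows.* The windows are i.i.d. The arrival time is uniform on $[0,1]$, and the law of $d$ given $a$ is arbitrary.

A bidder submits a report $(a',d',v')$ at a time $a'\ge a$. The seller must decide her allocation by time $d'$, using only the reports received so far. Payments are non-negative, and a truthful bidder has non-negative expected utility whatever the others report. A mechanism is *temporally strategyproof* if the true report always maximizes expected utility. Its competitive ratio is the worst-case ratio of its expected welfare to OPT, the sum of the $k$ largest values. Its *loss* is one minus this ratio.

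When every window is a single instant, this is the multiple-choice secretary problem. Longer windows let a bidder wait for a moment when the seller's standards are too low, so a strategyproof seller must give her the best terms available anywhere in her window. What does this obligation cost? We give two answers.

First, let $\alpha_k$ be the best ratio that a comparison-based $k$-choice secretary algorithm can guarantee for all $n$. We obtain a temporally strategyproof mechanism with ratio $\alpha_k$ for independent windows, and one with ratio $\alpha_k-O((k^4/n)^{1/3})$ for matched windows (Theorem 3.1). The mechanism runs the optimal algorithm and keeps reconsidering the bidders who are waiting. Serving such a bidder is harmless, because it happens only when she is worth as much as the item would be if kept.

Second, suppose that a bidder leaves at once with probability $\varepsilon$ and otherwise stays until time $1$. The seller now wants to profit from the bidders' patience, and here incentives do get in the way. As $k\to\infty$ and $\varepsilon\to0$, temporal strategyproofness multiplies the optimal loss by $\Omega(\sqrt{\min\{k,\ln(1/\varepsilon)\}})$. We find its loss to within a factor $1+o(1)$ (Theorem 4.1). The lower bound covers randomized mechanisms that use the numerical values.

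The link between stopping rules and temporally strategyproof auctions is due to Hajiaghayi, Kleinberg and Parkes [11]. They obtained ratio $1/e$ for one item, and their mechanism for general $k$ guarantees $1/48$. Kleinberg [13] gave an algorithm with ratio $1-5/\sqrt k$ and a mechanism with ratio $1-O(1/\sqrt k)$. Both papers make offers to waiting bidders, and our mechanism extends that device. Later work in this model treats budgets [8] and predictions [2]. Strategic waiting has also been studied with a known value distribution [3], and a different notion of incentive compatibility for arrival positions appears in [5, 6]. Uniform arrival times go back to Bruss [4], and random windows without incentives are studied for $k=1$ in [12].

Algorithms without incentive constraints have meanwhile improved. Babaioff, Immorlica, Kempe and Kleinberg [1] showed that $\alpha_k\ge1/e$ for all $k$. Building on Buchbinder, Jain and Singh [5], Chan, Chen and Jiang [7] found the optimal comparison-based algorithm for every $k$; for instance $\alpha_2=0.4886\ldots$. To our knowledge, no temporally strategyproof mechanism was known to attain $\alpha_k$ for any $k\ge2$.

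Our first result has two limits. For matched windows it is informative only when $n$ is large compared with $k^4$. It also leaves open whether mechanisms can match the best algorithms that use numerical values, which are slightly better than comparison-based ones already for $k=2$ [7].

## 2 Algorithm

We first recall the optimal comparison-based algorithm. Its threshold form is known [7], but we need an estimate that is easiest to read off from the dynamic program. Throughout, rank $1$ is best and ties are broken by name.

Let $R_m$ be the rank of the $m$-th arrival among the first $m$. The $R_m$ are independent, and $R_m$ is uniform on $\{1,\dots,m\}$. Let $p_m(r)$ be the probability that at least $r$ of the top $k$ bidders are among the first $m$ arrivals. This is also the conditional probability, given $R_1,\dots,R_m$, that the $r$-th best of these arrivals belongs to the top $k$. Put $P_m=p_m(R_m)$, so that $\mathbf E P_m=k/n$.

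Let $V_m(b)$ be the largest expected number of top-$k$ bidders that can be selected after step $m$ with $b$ items in stock. Write $\Delta_m(b)=V_m(b)-V_m(b-1)$, and define the *gain*
$$g_m(b,r)=p_m(r)-\Delta_m(b).$$
We use the convention $\Delta_m(0)=1$. Then $V_n=0$ and, for $0\le b\le k$,
$$V_{m-1}(b)=V_m(b)+\mathbf E\,g_m(b,R_m)^+. \tag{2.1}$$
The algorithm selects an arrival exactly when its gain is positive.

Put $\alpha_{k,n}=V_0(k)/k$. No comparison-based algorithm has a better ratio on $n$ bidders, since the top $k$ values may be close to $1$ and the others close to $0$. This ratio is attained, and $\alpha_k=\inf_n\alpha_{k,n}=\lim_n\alpha_{k,n}$ [5, 7].

**LEMMA 2.1.** *The gain $g_m(b,r)$ is non-decreasing in $b$ and non-increasing in $r$. Moreover, $0\le g_m(b,r)-g_{m-1}(b,r)\le 2k/n$.*

*Proof.* Suppose $1=\Delta_m(0)\ge\Delta_m(1)\ge\dots\ge\Delta_m(k)\ge0$, as holds for $m=n$. Subtracting two instances of (2.1) gives
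$$\Delta_{m-1}(b)=\mathbf E\,\operatorname{median}\{\Delta_m(b),\,P_m,\,\Delta_m(b-1)\}\qquad(b\ge1).$$
Hence $\Delta_m(b)\le\Delta_{m-1}(b)\le\Delta_m(b-1)$, and the supposition holds for $m-1$. The same formula gives $\Delta_{m-1}(b)-\Delta_m(b)\le\mathbf EP_m=k/n$. Finally, $p_m(r)$ is non-increasing in $r$, and $0\le p_m(r)-p_{m-1}(r)\le k/n$ because the $m$-th arrival is in the top $k$ with probability $k/n$. ∎

For $1\le b,r\le k$, let $\mu_{b,r}$ be the least $m$ with $g_m(b,r)>0$. It exists because $g_n(b,r)=1$. It is non-increasing in $b$ and non-decreasing in $r$.

## 3 Strategyproof mechanism

A *timetable* is an array of times $T_{b,r}$, $1\le b,r\le k$, that is non-increasing in $b$ and non-decreasing in $r$. It defines the following mechanism.

At each time $t$ that is an arrival time or an entry of the timetable, perform a *sweep*. Rank all bids received up to time $t$, including those of bidders who have left or been served. Then test, best first, the unserved bidders whose windows contain $t$. A bidder of rank $r$, tested when $b$ items remain, is *served* if $b\ge1$, $r\le k$ and $t\ge T_{b,r}$. An item is then set aside for her. She receives it at her reported departure time, and pays the infimum of the bids with which she would have been served, given her reported window and the others' reports.

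The obvious timetable would let $T_{b,r}$ be the time of the $\mu_{b,r}$-th arrival. But a bidder could delay that timetable by hiding, and so keep an item from a better bidder. We therefore use timetables that no potential winner can influence.

**THEOREM 3.1.** *Let $k\ge1$.*

*(a) For independent windows, there is a deterministic, temporally strategyproof mechanism with competitive ratio at least $\alpha_k$. It uses neither $n$ nor the law of the departure times.*

*(b) For matched windows, there is a randomized mechanism with competitive ratio at least $\alpha_k-O((k^4/n)^{1/3})$. It is temporally strategyproof for every outcome of its coins.*

The proof uses three lemmas about a fixed timetable.

**LEMMA 3.2.** *(i) Fix the other reports. If a bidder is served with report $(a',d',v')$, then she is served with any report $(a,d,v)$ such that $[a,d]\supseteq[a',d']$ and $v\ge v'$.*

*(ii) If any number of the lowest-ranked bidders are deleted, every remaining bidder who was served is still served.*

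*Proof.* A sweep at any additional time would serve nobody, since a bidder who fails a test also fails it with less stock. We may therefore compare two runs using the same sweep times.

For (i), call the bidder $i$. Let run 1 use $(a,d,v)$ and run 2 use $(a',d',v')$, and suppose that she is not served in run 1. Let $H$ be the set of bidders who outrank her in run 1. In both runs the members of $H$ have the same ranks and are tested before everyone else.

During $[a,d]$, run 1 serves nobody outside $H$. Indeed, if a lower bidder passed a test, then $i$ would have passed earlier in that sweep, with a better rank and at least as much stock.

Let $b_1,b_2$ denote the stocks in the two runs. We claim that the following holds through time $d$:

> $b_1\ge b_2$, and every member of $H$ served so far in run 2 has been served in run 1.

Before time $a$ the runs coincide. Later sales outside $H$ only reduce $b_2$. So consider the turn of some $j\in H$ in a sweep. If run 2 serves $j$ now, then $b_1\ge b_2$ shows that run 1 serves her now or has already done so. The inequality $b_1\ge b_2$ could fail only if the stocks are equal and run 1 serves $j$ now. But then $j$ was unserved in run 1, hence also in run 2, and she passes the same test there. This proves the claim.

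Consider the sweep in which run 2 serves $i$. In that sweep run 1 tests her with at least as much stock and at least as good a rank. She is served, a contradiction.

For (ii), let $H$ be the remaining bidders, and let run 1 be the run without the deleted ones. It serves nobody outside $H$, so the same claim holds at all times. ∎

Strategyproofness follows by the critical-price argument of [10, 11]. Let $\pi(a,d)$ be the infimum of a bidder's winning bids for the window $[a,d]$. It can be computed at time $d$. By (i), a truthful bidder has utility $(v-\pi(a,d))^+$, and every subwindow has a price at least as high. Reporting a later departure delivers the item after she has gone. No misreport is therefore profitable.

**LEMMA 3.3.** *Let fixed windows be matched to the bidders uniformly at random. If the expected number of top-$k$ bidders served is at least $\alpha k$, then the expected welfare is at least $\alpha\cdot\mathrm{OPT}$.*

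*Proof.* Let $q_j$ be the probability that the $j$-th best bidder is served, and let $v_j$ be her value. The allocation depends only on the windows and the ranking. Exchanging the windows of the $j$-th and $(j+1)$-th best bidders amounts to moving the holder of one window up one place. By Lemma 3.2(i), $q_j\ge q_{j+1}$. Chebyshev's sum inequality now gives $\sum_{j\le k}q_jv_j\ge\frac1k\big(\sum_{j\le k}q_j\big)\mathrm{OPT}$. ∎

The next bound does not involve the departure times at all.

**LEMMA 3.4.** *Let fixed windows with arrival times $a_1<\dots<a_n$ be matched to the bidders uniformly at random. Let $M_{b,r}$ be the number of arrivals up to time $T_{b,r}$. Then the expected welfare is at least*
$$\Big(\alpha_{k,n}-\frac2n\sum_{b,r}\big(|M_{b,r}-\mu_{b,r}|+1\big)\Big)\mathrm{OPT}.$$

*Proof.* Call $[a_m,a_{m+1})$ stage $m$, where $a_{n+1}=\infty$. The allocation through stage $m$ is determined by $R_1,\dots,R_m$. Let $b_m$ be the stock at the end of this stage, with $b_0=k$, and put
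$$\Phi_m=V_m(b_m)+\sum_{j\text{ served by the end of stage }m}\Pr(j\text{ is in the top }k\mid R_1,\dots,R_m),$$
where bidders are indexed by order of arrival. Then $\Phi_0=k\alpha_{k,n}$, and $\Phi_n$ is the number of top-$k$ bidders served.

A sale in stage $m$, with stock $b$ and to a bidder of current rank $r$, contributes $g_m(b,r)$ to $\Phi_m$. This is true whether she has just arrived or has been waiting. Let $G_m$ be the total gain of the sales in stage $m$. The conditional probabilities in $\Phi_m$ are martingales, and $R_m$ is independent of $b_{m-1}$. So (2.1) gives
$$\mathbf E\Phi_n-\Phi_0=\sum_{m=1}^n\mathbf E\big[G_m-g_m(b_{m-1},R_m)^+\big]. \tag{3.1}$$

We first bound the negative gains. Each pair $(b,r)$ occurs in at most one sale, and that sale takes place in a stage $m\ge M_{b,r}$. By Lemma 2.1 its gain is at least $-(2k/n)(\mu_{b,r}-M_{b,r})^+$.

Now we turn to the positive gains. Call stage $m$ *late* if $\mu_{b,r}\le m\le M_{b,r}$ for some pair $(b,r)$. Suppose $m$ is not late and $g_m(b,R_m)>0$, where $b=b_{m-1}$. Then $b\ge1$, $R_m\le k$ and $m\ge\mu_{b,R_m}$. Hence $m>M_{b,R_m}$, that is, $a_m>T_{b,R_m}$. The sweep at $a_m$ therefore makes a sale. Its first sale has stock $b$ and rank at most $R_m$, and so has gain at least $g_m(b,R_m)$.

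Thus the positive gains cover the subtracted term of (3.1) in every stage that is not late. The set of late stages is deterministic and has size at most $\sum_{b,r}(M_{b,r}-\mu_{b,r}+1)^+$. In each of them the subtracted term has expectation at most $\mathbf EP_m=k/n$. Adding the two errors and applying Lemma 3.3 completes the proof. ∎

*Proof of Theorem 3.1.* (a) Write $\mu^N_{b,r}$ for the thresholds with $N$ bidders. Choose a sequence $N\to\infty$ along which every $\mu^N_{b,r}/N$ converges, and let $T_{b,r}$ be the limit. These limits form a timetable depending only on $k$.

For the analysis, pad the instance to $N$ bidders with lowest-ranked bidders of value zero, whose windows are independent and have the same law. By Lemma 3.2(ii), this cannot increase the welfare. Given the set of $N$ windows, the matching is uniform, so Lemma 3.4 applies. Since $M_{b,r}$ has the binomial distribution $B(N,T_{b,r})$, we have $\mathbf E|M_{b,r}-\mu^N_{b,r}|=o(N)$ along our sequence. The original instance therefore has expected welfare at least $(\alpha_k-o(1))\mathrm{OPT}$. Let $N\to\infty$.

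(b) We may assume $n\ge64k^4$, since otherwise the bound is vacuous. In the spirit of random sampling auctions [9], choose $s=\lceil(k^2n)^{2/3}\rceil\le n/2$ names uniformly at random and call these bidders *timekeepers*. They receive nothing and pay nothing. Run the mechanism on the other $N=n-s$ bidders, letting $T_{b,r}$ be the arrival time of the $\lceil s\mu^N_{b,r}/N\rceil$-th timekeeper. This is a timetable, and at time $t$ the seller knows whether $t\ge T_{b,r}$. Only timekeepers affect it, so the mechanism is temporally strategyproof.

The number of ordinary bidders preceding the $j$-th timekeeper has distribution $B(N,U)$, where $U$ is the $j$-th smallest of $s$ independent uniform variables. Since $U$ has mean $j/(s+1)$ and variance at most $1/(4s)$, we get $\mathbf E|M_{b,r}-\mu^N_{b,r}|=O(N/\sqrt s)$.

The optimum among the ordinary bidders has expectation at least $(1-s/n)\mathrm{OPT}$, and it is independent of the set of windows held by timekeepers. Conditioning on the timekeepers and their windows, and applying Lemma 3.4, gives a ratio of at least
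$$\alpha_k-O(k^2/\sqrt s)-s/n=\alpha_k-O\big((k^4/n)^{1/3}\big).\qquad∎$$

## 4 Patient bidders

Consider independent windows in which each bidder, independently of her arrival time, is *impatient* ($d=a$) with probability $\varepsilon$ and otherwise *patient* ($d=1$). An offer made to the few impatient bidders must also be open to the many patient ones. The seller should therefore commit early only when the chance of a mistake is about $\varepsilon$.

To quantify this, let
$$D(q\|t)=q\ln\frac qt+(1-q)\ln\frac{1-q}{1-t},\qquad f(\lambda)=\operatorname{area}\{(x,t)\in(0,1)^2: D(xt\|t)\le\lambda\}.$$

**THEOREM 4.1.** *(a) For all $k$ and $\varepsilon$, if windows cannot be misreported, there is a mechanism that is truthful in values and has loss at most $3\varepsilon/\sqrt k$.*

*(b) As $k\to\infty$ and $\varepsilon\to0$, at any relative rate, the optimal loss of a temporally strategyproof mechanism (in the worst case over $n$ and the values) is*
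$$(1+o(1))\;\varepsilon\, f\!\left(\frac{\ln(1/\varepsilon)}k\right).$$
*The upper bound is attained by a deterministic mechanism that knows only $k$ and $\varepsilon$. The lower bound holds even for randomized mechanisms that also know $n$.*

*(c) We have $f(\lambda)\sim\pi\sqrt{\lambda/2}$ as $\lambda\to0$, and $f(\lambda)\to1$ as $\lambda\to\infty$.*

We use the following notation. Let $X_h(t)$ be the number of the top $h$ bidders who arrive by time $t$. The bidder of overall rank $h+1$, once she has arrived, has rank $X_h(t)+1$ at time $t$. We define $X_h$ for all $h\ge0$ by adding further independent uniform arrival times.

Put $L=\ln(1/\varepsilon)$, $\lambda=L/k$ and $Y=kf(\lambda)$. The function $D(xt\|t)$ decreases in $x\in[0,1]$. As a function of $t$ it is convex and non-negative and vanishes at $0$, so it is non-decreasing. It satisfies the standard bounds
$$\frac{t(1-x)^2}2\le D(xt\|t)\le\frac{t(1-x)^2}{1-t}. \tag{4.1}$$
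Let $x(t)$ be the least $x\in[0,1]$ with $D(xt\|t)\le\lambda$, and put $y(t)=k(1-x(t))$. For $0\le z\le k$, let $\sigma(z)$ be the supremum of those $t$ for which $D((1-z/k)t\|t)\le\lambda$. Both $y$ and $\sigma$ are non-increasing, and
$$Y=\int_0^1y(t)\,dt=\int_0^k\sigma(z)\,dz,\qquad \sigma(z)\le\min\{1,\,2kL/z^2\}. \tag{4.2}$$

*Proof of (c).* Substitute $z=\zeta\sqrt{2kL}$. As $\lambda\to0$, Taylor expansion gives $D((1-z/k)t\|t)/\lambda\to\zeta^2t/(1-t)$, so $\sigma(z)\to1/(1+\zeta^2)$. By (4.2) and dominated convergence, $Y\sim\frac\pi2\sqrt{2kL}$. The second limit holds because $D(xt\|t)$ is finite on $(0,1)^2$. ∎

Since $f$ is positive and non-decreasing, it follows that $Y=\Theta(\min\{k,\sqrt{kL}\})$. In particular $Y\to\infty$ and $\ln k=o(Y)$ in the limit considered in (b).

*Proof of (a).* While stock lasts, serve an impatient bidder arriving at time $t$ if her rank is at most $kt$. At time $1$, give the remaining items to the best patient bidders.

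Raising an impatient bidder's bid can only improve her test. Raising a patient bidder's bid can only reduce the number of early sales and improve her position at the end. So the allocation is monotone in values, critical prices make it truthful, and the proof of Lemma 3.3 applies.

Call an impatient bidder *misjudged* if she is in the top $k$ and fails the rank test, or is outside the top $k$ and passes it. The number of top-$k$ bidders missed is at most the number misjudged. Indeed, if one is missed for lack of stock, then all $k$ items are sold and every winner outside the top $k$ is misjudged.

Let $K_t$ be the least $h$ with $X_h(t)\ge\lfloor kt\rfloor$. This negative binomial variable has mean $\lfloor kt\rfloor/t$ and variance at most $k(1-t)/t$. The bidder of overall rank $h+1$ passes at time $t$ exactly when $K_t>h$. Hence the expected number misjudged is at most
$$\varepsilon\int_0^1\mathbf E|K_t-k|\,dt\le\varepsilon\int_0^1\Big(\sqrt{\tfrac{k(1-t)}t}+\min\{k,\tfrac1t\}\Big)dt=\varepsilon\Big(\tfrac\pi2\sqrt k+1+\ln k\Big)\le3\varepsilon\sqrt k.\quad∎$$

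*Proof of the upper bound in (b).* Put $\gamma=\min\{L,Y\}^{-1/2}$ and $t_j=(1+\gamma)^{-j}$. Define $\rho(t)=kt\,x(t_j)$ on $[t_j,t_{j-1})$ for $j\ge1$, with $\rho(0)=0$ and $\rho(1)=k$. Use the mechanism of Section 3 with
$$T_{b,r}=\min\{t:\rho(t)\ge r\}.$$
It is temporally strategyproof. Call a bidder who has arrived *eligible* at time $t$ if her rank is at most $\rho(t)$.

We first count the bidders outside the top $k$ who are ever eligible. None is eligible at time $1$. Fix $j$, and write $u=t_j$ and $x=x(u)$. If $x=0$, nobody is eligible during $[t_j,t_{j-1})$. Otherwise $kD(xu\|u)=L$. The process $X_h(t)/t$ is a martingale as $t$ decreases. Apply Doob's inequality to $\exp(-\theta uX_h(t)/t)$, with $e^{-\theta}=x(1-u)/(1-xu)$, to obtain
$$\Pr\big(\exists t\in[u,1]:X_h(t)\le kxt\big)\le e^{\theta kxu}(1-u+ue^{-\theta})^h=\varepsilon\Big(\frac{1-u}{1-xu}\Big)^{h-k}.$$
By (4.1), the sum of these bounds over $h\ge k$ is
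$$\varepsilon\Big(1+\frac{1-u}{u(1-x)}\Big)\le\varepsilon\Big(1+\frac{y(u)}L\Big).$$

To be eligible during $[t_j,t_{j-1})$, the bidder must also have arrived. This independent event has probability $t_{j-1}\le(4/\gamma)(t_j-t_{j+1})$. So the expected number $W$ of bidders outside the top $k$ who are ever eligible, counting all $h\ge k$, satisfies
$$W\le\varepsilon\sum_{j\ge1}t_{j-1}\Big(1+\frac{y(t_j)}L\Big)\le\frac{4\varepsilon}\gamma\Big(1+\frac YL\Big)=o(\varepsilon Y).$$

Next, the negative binomial mean gives $\sum_{h\ge0}\Pr(X_h(t)+1\le\rho(t))=\lfloor\rho(t)\rfloor/t$. So the expected number $Z$ of top-$k$ bidders who are ineligible on arrival satisfies
$$Z\le\int_0^1\Big(k-\frac{\lfloor\rho(t)\rfloor}t\Big)dt+W\le(1+\gamma)Y+1+\ln k+W=(1+o(1))Y.$$

If the stock runs out, the number of top-$k$ bidders missed equals the number of other bidders served. If it does not, the only top-$k$ bidders missed are impatient ones who were ineligible on arrival. The expected number missed is therefore at most $W+\varepsilon Z\le(1+o(1))\varepsilon Y$, and Lemma 3.3 gives the bound. ∎

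*Proof of the lower bound in (b).* Take $n=k^2$ and a temporally strategyproof mechanism. We may assume that its loss is at most $\varepsilon Y/k$, since otherwise there is nothing to prove. All values below are at most $1$, so its expected welfare is always within $\varepsilon Y$ of OPT. We deal the values to the names uniformly at random.

*The instances.* Fix a small $\beta>0$. Implied constants may depend on $\beta$, except in $O(\beta)$. Put
$$w=\lfloor\beta Y\rfloor,\qquad J=\min\{\lceil\beta^{-2}\rceil,\ \lfloor k/w\rfloor-1\},\qquad\delta=\beta/J.$$
In the instance $S$, class $c\in\{1,\dots,J\}$ consists of $w$ bidders of value $1-(J+1-c)\delta$. Class $J+1$ consists of $k-Jw\ge w$ bidders of value $1$. All other bidders have value $0$.

Fix $c\le J-1$, and put $x=1-(c+1)w/k\ge1/(J+1)$. Exactly $xk$ bidders lie in classes above $c+1$. Obtain the instance $S'$ by multiplying the size of each of these classes by $1/x$, rounding up, and removing zeros to keep $n$ fixed. In $S'$ at least $k$ values exceed that of class $c+1$ by $\delta$ or more. So each winner from class $c+1$ costs at least $\delta$ in welfare.

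Let $t$ belong to the possibly empty interval
$$I_c=\big[\beta^2,\ (1-\beta)\,\sigma((c+1)w)\big].$$
Convexity gives $kD(xt\|t)\le(1-\beta)L$, and then (4.1) gives $(1-x)\sqrt k=O(\sqrt L)$. We compare two experiments, in which all other bidders are truthful.

1. In $S$, a given member of class $c$ is impatient, arrives at time $t$, and reports truthfully. Let $A_c(t)$ be her probability of winning.
2. In $S'$, a given member of class $c+1$ is patient and arrives at time $t$. She claims to be an impatient member of class $c$.

*Comparing the experiments.* In each experiment her allocation is decided from the reports received by time $t$. Given the number of other bidders who have arrived from each class, including the zeros, these reports have the same law in both. So the likelihood ratio of experiment 2 to experiment 1 is a product, over the classes, of factors
$$\frac{\Pr(B(h',t)=X)}{\Pr(B(h,t)=X)}.$$
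Here $h$ and $h'$ count the other bidders of the class in the two experiments, and $X$ is the observed number of arrivals.

Write $O_P$ for bounds in probability under experiment 1; they are uniform over $t\in I_c$. We have $h\to\infty$, $h'=\Theta(h)$ and $X=th+O_P(\sqrt h)$. When $X/h$ is bounded away from $0$ and $1$, Stirling's formula gives
$$\Pr(B(h,t)=X)=\Theta(h^{-1/2})\,e^{-hD(X/h\|t)}.$$
With probability $1-o(1)$, the logarithm of each factor is therefore at least $-h'D(X/h'\|t)-O(1)$.

For the zeros and for classes up to $c+1$, we have $X/h'=t+O_P(h^{-1/2})$, and this bound is $-O_P(1)$. For an enlarged class, $X/h'=xt+O_P(h^{-1/2})$. The function $D(\cdot\|t)$ has derivative $O(1-x)$ at $xt$ and bounded second derivative nearby, so
$$h'D(X/h'\|t)=h'D(xt\|t)+O_P\big(1+(1-x)\sqrt k\big).$$
The enlarged classes have total size at most $k+J$. The log-likelihood ratio is thus at least $-(1-\beta)L-O_P(\sqrt L)$, which exceeds $-(1-\beta/2)L$ with probability $1-o(1)$. Consequently the bidder in experiment 2 wins with probability at least
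$$\varepsilon^{1-\beta/2}\big(A_c(t)-o(1)\big).$$

*Using strategyproofness.* A truthful member of class $c$ has non-negative utility whatever the others report. The lie in experiment 2 therefore earns at least $\delta$ times its probability of winning. Telling the truth must earn as much. Since payments are non-negative and values are at most $1$, the truthful report wins with probability at least $\delta\varepsilon^{1-\beta/2}(A_c(t)-o(1))$.

Summing the resulting welfare loss in $S'$ over the patient members of class $c+1$ gives
$$\delta^2w(1-\varepsilon)\,\varepsilon^{1-\beta/2}\Big(\int_{I_c}A_c(t)\,dt-o(1)\Big)\le\varepsilon Y.$$
As $w\sim\beta Y$ and $\varepsilon^{\beta/2}\to0$, we conclude that $\int_{I_c}A_c(t)\,dt=o(1)$.

*The loss in $S$.* This instance has exactly $k$ positive values, each at least $1-\beta$. The expected welfare lost on it is therefore at least
$$(1-\beta)\,\varepsilon w\sum_{c=1}^{J-1}\big(|I_c|-o(1)\big)\ \ge\ (1-\beta)^2\,\varepsilon\int_{2w}^{(J+1)w}\sigma(z)\,dz-\big(O(\beta)+o(1)\big)\varepsilon Y.$$

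It remains to compare this integral with $Y=\int_0^k\sigma$. The part below $2w$ is at most $2\beta Y$. If $J=\lfloor k/w\rfloor-1$, the part above $(J+1)w$ is at most $w\le\beta Y$. Otherwise $Y/(2\beta)\le(J+1)w\le k$. For small $\beta$ this forces $\lambda\le1$, so $Y^2=\Theta(kL)$ with absolute constants. By (4.2), the part above $(J+1)w$ is then at most $4\beta kL/Y=O(\beta)Y$.

The welfare lost on $S$ is thus at least $(1-O(\beta)-o(1))\varepsilon Y$. Divide by $\mathrm{OPT}\le k$ and let $\beta\to0$. ∎

## References

[1] M. Babaioff, N. Immorlica, D. Kempe, and R. Kleinberg. A knapsack secretary problem with applications. In *Proc. APPROX*, 2007.

[2] E. Balkanski, V. Gkatzelis, X. Tan, and C. Zhu. Online mechanism design with predictions. arXiv:2310.02879, 2023.

[3] S. Board and A. Skrzypacz. Revenue management with forward-looking buyers. *J. Political Economy*, 124(4), 2016.

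[4] F. T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. *Ann. Probab.*, 12(3), 1984.

[5] N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Math. Oper. Res.*, 39(1), 2014.

[6] A. Chakraborty and V. Gupta. Arrival-time incentive compatibility in random order online bipartite matching. arXiv:2609.36311, 2026.

[7] T-H. H. Chan, F. Chen, and S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP: impacts on online K-item auction and bipartite K-matching with random arrival order. In *Proc. SODA*, 2015. See also Chan and Chen, arXiv:1307.0624.

[8] A. Eden, M. Feldman, and A. Vardi. Truthful secretaries with budgets. arXiv:1504.03625, 2015.

[9] A. V. Goldberg, J. D. Hartline, and A. Wright. Competitive auctions and digital goods. In *Proc. SODA*, 2001.

[10] M. T. Hajiaghayi, R. Kleinberg, M. Mahdian, and D. C. Parkes. Online auctions with re-usable goods. In *Proc. 6th ACM Conference on Electronic Commerce*, 2005.

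[11] M. T. Hajiaghayi, R. Kleinberg, and D. C. Parkes. Adaptive limited-supply online auctions. In *Proc. 5th ACM Conference on Electronic Commerce*, pages 71–80, 2004.

[12] T. Kesselheim, A. Psomas, and S. Vardi. How to hire secretaries with stochastic departures. arXiv:1909.08660, 2019.

[13] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *Proc. SODA*, 2005.
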